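# SEQUENTIAL DESIGNS FOR DISTINGUISHING BETWEEN COMPATIBLE MATÉRN COVARIANCE FUNCTIONS ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

Suppose $z(\cdot)$ is a zero-mean stationary Gaussian process whose spectral density is either $(a^2+\lambda^2)^{-p}/2\pi$ or $(b^2+\lambda^2)^{-p}/2\pi$, where $0<a<b$ and $p>\frac12$ are given. Even the whole path on $[0,1]$ cannot decide between these models without error. We ask how many noiseless observations in $[0,1]$ are needed on average to come within $\varepsilon$ of the smallest possible sum of error probabilities, when the sites and the stopping time may depend on the data. As $\varepsilon\to0$, the answer is of order $\varepsilon^{-(1-p)/(2p)}$ for $p<1$. It is asymptotic to a constant times $(\log 1/\varepsilon)^{3/2}$ for $p=1$, and to a constant times $(\log 1/\varepsilon)^{1/2}$ for $p>1$. Both constants are identified. For $p>1$ the optimum is attained by sites that are equally spaced apart from a negligible fraction, and observing derivatives or integrals does not improve the leading term. For $p=1$, where equal spacing is the asymptotically best fixed design for the Kullback divergence, such sites are strictly suboptimal.

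*Key words and phrases.* Design for time series experiments, equivalent Gaussian measures, fixed-domain asymptotics, sequential tests, variation distance.

## 1. Introduction

This paper studies what is gained by running an experiment to distinguish two compatible covariance functions sequentially. Fix $0<a<b$ and a real number $p>\frac12$. Let $K_0$ and $K_1$ be the covariance functions with spectral densities
$$f_0(\lambda)=\frac{1}{2\pi}(a^2+\lambda^2)^{-p},\qquad f_1(\lambda)=\frac1{2\pi}(b^2+\lambda^2)^{-p},$$
and let $P_0,P_1$ be the corresponding zero-mean Gaussian laws of a continuous process $z$ on $[0,1]$. These laws are equivalent. Write $L=\log(dP_1/dP_0)$.

Stein (1990) considered this pair for integer $p$. He showed that observing $z$ and its derivatives at sites with gaps $O(n^{-1})$ recovers all but $O(n^{-\min(3,2p)})$ of the entropy distance between $P_0$ and $P_1$. For $p=1$ he also proved that equal spacing is asymptotically optimal for the Kullback divergence, in the sense of Sacks and Ylvisaker (1966). His designs are fixed in advance. However, a few values will often make it plain which model the whole path favors, and it is natural to stop when they do.

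A *sequential test* observes $z(t_1),z(t_2),\dots$, where each $t_k\in[0,1]$ is a measurable function of the earlier observations and of an independent randomization. It stops after an almost surely finite number $N$ of observations and makes a decision $D\in\{0,1\}$. The best decision based on the whole path is $D^*=1\{L>0\}$. Its error probabilities sum to $1-\rho(P_0,P_1)$, where $\rho$ is the variation distance. The *excess error* of a test is therefore
$$P_0(D=1)+P_1(D=0)-\{1-\rho(P_0,P_1)\}=E_0\big[\,|e^L-1|\,;\,D\ne D^*\big].\tag{1.1}$$
Let $n_i(\varepsilon)$ be the infimum of $E_iN$ over tests with excess error at most $\varepsilon$. Throughout,
$$\Lambda=\log(1/\varepsilon),\qquad \kappa=p(b^2-a^2).$$

We show that $n_i(\varepsilon)$ has exact order $\Lambda^{1/2}$ for $p>1$, $\Lambda^{3/2}$ for $p=1$ and $\varepsilon^{-(1-p)/(2p)}$ for $p<1$. We find the constant in the first two cases, but not in the third. In each case one family of tests attains the bound under both models. By contrast, a deterministic bound on $N$ must grow at least like a power of $1/\varepsilon$ for every $p$. The case $p=1$, for which Stein solved the fixed design problem, is thus critical. Equal spacing is asymptotically optimal for the sequential problem for every $p>1$, and it fails to be so at $p=1$.

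In the theory of Wald and Wolfowitz (1948) and Chernoff (1959), information accumulates without bound, whereas here the total is finite. Later work on compatible models has sharpened the bounds for prediction [Stein (1999)] and compared fixed designs with observation of the whole path [Lacko (2013)]. Yousefi et al. (2022) propose sequential rules for choosing sites to discriminate between two covariance functions, with the present pair at $p=1$ as an example. Their subject is the choice of the next site, rather than the smallest expected sample size.

Stopping when the outcome of a complete experiment has become predictable is the idea of stochastic curtailment [Lan, Simon and Halperin (1982)]. Refining an approximation only while its sign is in doubt is also established in Monte Carlo computation [Broadie, Du and Moallemi (2011); Elfverson, Hellman and Målqvist (2016); Haji-Ali, Spence and Teckentrup (2021)], and our upper bound for $p<1$ is an instance of that device. Those papers bound the cost of particular schemes. To our knowledge, the lower bounds over all sequential designs, the sharp constants and the conclusions about equal spacing are new.

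Section 2 gives general tools for upper and lower bounds, and Section 3 gives estimates for fixed designs. Section 4 treats $p\neq1$, and Section 5 treats $p=1$. Constants $c,C>0$ depend only on $a,b,p$ unless subscripts indicate otherwise. Terms $O(\cdot)$ and $o(\cdot)$ may also depend on auxiliary parameters that are being held fixed.

## 2. General results

Put $\langle\lambda\rangle=(a^2+\lambda^2)^{1/2}$, and let $\mathcal H^s$ be the real Sobolev space on $\mathbb R$ with norm
$$\|u\|_s^2=\frac1{2\pi}\int\langle\lambda\rangle^{2s}|\hat u(\lambda)|^2\,d\lambda .$$
Norms and inner products without a subscript refer to $s=p$. By Hölder's inequality, $\log\|u\|_s$ is convex in $s$. In particular, $\|u\|_{s+1}/\|u\|_s$ is nondecreasing.

The space $\mathcal H^p$ has reproducing kernel $K_0$. Let $H$ be the closed span of $K_0(\cdot-t)$, $t\in[0,1]$, and let $\Pi$ be the orthogonal projection onto $H$. Then $\Pi^\perp=I-\Pi$ projects onto the functions vanishing on $[0,1]$. Restriction to $[0,1]$ identifies $H$ with the Cameron–Martin space of $P_0$. For standard facts about Gaussian measures, see Bogachev (1998).

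Under the correspondence $z(t)\leftrightarrow K_0(\cdot-t)$, the covariance operator of $P_1$ is $I-A$, where $A$ is the compression to $H$ of the Fourier multiplier $1-f_1/f_0$. This multiplier is at most $1-(a/b)^{2p}<1$. Since $py/\{1+(p+1)y\}\le1-(1+y)^{-p}\le py$ for $y\ge0$, it also satisfies
$$\frac{\kappa}{\langle\lambda\rangle^2+C}\le1-\frac{f_1(\lambda)}{f_0(\lambda)}\le\frac{\kappa}{\langle\lambda\rangle^2}.\tag{2.1}$$
Define $B=A(I-A)^{-1}=A+A(I-A)^{-1}A$. This operator is positive and injective, and
$$\langle Bu,u\rangle\le\kappa\|u\|_{p-1}^2+C\|u\|_{p-2}^2,\qquad u\in H.\tag{2.2}$$

**LEMMA 1.** *If $\{\phi_k\}$ is an orthonormal basis of $H$ and $r>\frac12$, then $\sum_k\|\phi_k\|_{p-r}^2<\infty$. The operator $B$ has finite trace, and its eigenvalues $\beta_1\ge\beta_2\ge\cdots$ satisfy $\beta_k\ge\kappa/(\pi^2k^2+C)$.*

PROOF. Let $\chi$ be smooth, compactly supported and equal to 1 on $[0,1]$. For $\phi\in H$ we have $\langle\lambda\rangle^{2p}\hat\phi(\lambda)=\langle\phi,\chi e^{-i\lambda\cdot}\rangle$, with the inner product extended bilinearly, as one checks on translates of $K_0$. Bessel's inequality gives $\sum_k|\hat\phi_k(\lambda)|^2\le C\langle\lambda\rangle^{-2p}$. This proves the first claim, and (2.2) then shows that the trace is finite.

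Now let $u=K_0*\mu$, where $\mu$ is a linear combination of the functions $\sin(\pi jt)1_{[0,1]}(t)$, $1\le j\le k$. Such $u$ form a $k$-dimensional subspace of $H$, on which
$$\frac{\|u\|_{p+1}^2}{\|u\|_p^2}\le\frac{\|u\|_{2p+1}^2}{\|u\|_{2p}^2}=\frac{\|\mu\|_1^2}{\|\mu\|_0^2}\le a^2+\pi^2k^2 .$$
By (2.1) and Jensen's inequality, $\langle Bu,u\rangle\ge\langle Au,u\rangle\ge\kappa\|u\|^2/(\pi^2k^2+C)$. The minimax principle completes the proof. □

From now on, the $\phi_k$ are the eigenvectors of $B$. We have $z=\sum\xi_k\phi_k$, where the $\xi_k$ are independent and normal, with variance 1 under $P_0$ and $(1+\beta_k)^{-1}$ under $P_1$. Hence
$$L=\bar L-\tfrac12\|X\|^2,\qquad X=\sum_k\beta_k^{1/2}\xi_k\phi_k\in H,\qquad\bar L=\tfrac12\sum_k\log(1+\beta_k)>0.$$
Thus $P_1\le e^{\bar L}P_0$, so remainder terms need only be estimated under $P_0$. Also $|e^L-1|\le e^{\bar L}\min(1,|L|)$.

**LEMMA 2.** *Let $F\geq0$ be a continuous function of $(z,X)\in C[0,1]\times H$, bounded by a constant times $1+\sup|z|$. For $i=0,1$, the measure $E_i[F;L\in dy]$ has a bounded continuous density. Its value at $y=0$ is $\nu(F)=\int F\,d\nu$, where $\nu$ is a finite nonzero measure that does not depend on $i$ or $F$. For each nonzero $h\in H$, we have $\langle X,h\rangle\ne0$ $\nu$-almost everywhere.*

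PROOF. Put $L'=\bar L-\frac12\sum_{k\ge3}\beta_k\xi_k^2$ and substitute
$$(\xi_1,\xi_2)=\{2(L'-y)\}^{1/2}\big(\beta_1^{-1/2}\cos\theta,\ \beta_2^{-1/2}\sin\theta\big).$$
The density for $i=0$ is
$$\frac{1}{2\pi(\beta_1\beta_2)^{1/2}}\,E_0\Big[1\{L'>y\}\int_0^{2\pi}F\,e^{-(\xi_1^2+\xi_2^2)/2}\,d\theta\Big],\tag{2.3}$$
where the expectation is over $\xi_3,\xi_4,\dots$. It is bounded, and it is continuous by dominated convergence because $L'$ has no atoms. At $y=0$ it defines $\nu$, which is nonzero since $P_0(L'>0)>0$. For $i=1$ the density is multiplied by $e^y$.

If $h$ has a component along $\phi_1$ or $\phi_2$, then $\langle X,h\rangle$ vanishes for at most two values of $\theta$. Otherwise it is a nondegenerate normal variable determined by $\xi_3,\xi_4,\dots$. □

An *adaptive design* is the finite set $T$ of sites produced by a sequential sampling and stopping rule. Let $\mathcal F_T$ be generated by its randomization, sites and observations. Let $H_T=\{u\in H:u|_T=0\}$, with orthogonal projection $Q_T$. By induction on the number of observations, the conditional law of $(z,X)$ given $\mathcal F_T$ is the same as if $T$ had been fixed. So under $P_0$, the vector $X$ is conditionally normal with some mean $\hat X$ and covariance $\Gamma_T=B^{1/2}Q_TB^{1/2}$. Define
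$$L_T=E_0(L\mid\mathcal F_T),\qquad v_T^2=\operatorname{var}_0(L\mid\mathcal F_T),\qquad\gamma_T=\|\Gamma_T\|=\sup_{u\in H_T,\ \|u\|=1}\langle Bu,u\rangle .$$
Since $2(\bar L-L_T)=\|\hat X\|^2+\operatorname{tr}\Gamma_T$,
$$v_T^2=\langle\Gamma_T\hat X,\hat X\rangle+\tfrac12\operatorname{tr}\Gamma_T^2\le2\gamma_T(\bar L-L_T).\tag{2.4}$$
The conditional Chebyshev inequality and Lemma 2 give
$$P_0(|L_T|\le y,\ v_T\le y)\le2P_0(|L|\le3y)\le Cy.\tag{2.5}$$
We also use the hypercontractive inequality for a polynomial $Y$ of degree two in normal variables:
$$E|Y|^k\le k^k(EY^2)^{k/2},\qquad k\ge2.\tag{2.6}$$

Call $T$ *decisive at level $x$* if
$$L_T>v_T(2x)^{1/2}+\gamma_Tx\qquad\text{or}\qquad L_T<-v_T(2x)^{1/2}.\tag{2.7}$$

**LEMMA 3.** *On the event that $T$ is decisive at level $x$, we have $P_0(1\{L_T>0\}\ne D^*\mid\mathcal F_T)\le e^{-x}$.*

PROOF. Conditionally, $Y=L_T-L$ has the form $\sum\{w_kg_k+\frac12c_k(g_k^2-1)\}$, with independent standard normal $g_k$ and $0\le c_k\le\gamma_T$. Therefore
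$$\log E_0(e^{\theta Y}\mid\mathcal F_T)=\frac12\sum_k\Big\{\frac{\theta^2w_k^2}{1-\theta c_k}-\theta c_k-\log(1-\theta c_k)\Big\}.$$
This is at most $\theta^2v_T^2/\{2(1-\theta\gamma_T)\}$ for $0<\theta<1/\gamma_T$, and at most $\theta^2v_T^2/2$ for $\theta<0$. By the Chernoff bound [Boucheron, Lugosi and Massart (2013), Section 2.4], each of the events $Y>v_T(2x)^{1/2}+\gamma_Tx$ and $Y<-v_T(2x)^{1/2}$ has conditional probability at most $e^{-x}$. □

All our lower bounds come from adding to the path a function that vanishes at the observed sites. For $u\in H$, write $L^u=\bar L-\frac12\|X+B^{1/2}u\|^2$, the value of $L$ at $z+u$.

**LEMMA 4.** *Consider a test with excess error at most $\varepsilon$, and let $T$ consist of its sites and any fixed finite set. Let $u\in H_T$ be $\mathcal F_T$-measurable, with $\|u\|\le r$ for a constant $r$. For $0<\delta\le1$, let $\mathcal S$ be the event that one of $L^{-u},L,L^u$ is at least $\delta$ and another is at most $-\delta$. Then for all $\mathcal G\in\mathcal F_T$ and $\tau>0$,*
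$$P_0(\mathcal S\cap\mathcal G)\le6e^{r^2/2+r\tau}\,\frac\varepsilon\delta+2e^{-\tau^2/2}P_0(\mathcal G).$$

PROOF. Let $\mathcal W^u=\{D=0,L^u\ge\delta\}\cup\{D=1,L^u\le-\delta\}$. Then $\mathcal S\subset\mathcal W^{-u}\cup\mathcal W^0\cup\mathcal W^u$, and $P_0(\mathcal W^0)\le2\varepsilon/\delta$ by (1.1).

Given $\mathcal F_T$, both $D$ and $u$ are fixed. By the Cameron–Martin formula, the conditional law of $X\pm B^{1/2}u$ has a density with respect to that of $X$. Under the shifted law, the logarithm of this density is normal with mean $\|u\|^2/2$ and variance $\|u\|^2$. Splitting according to whether it exceeds $r^2/2+r\tau$, we get
$$P_0(\mathcal W^{\pm u}\mid\mathcal F_T)\le e^{r^2/2+r\tau}P_0(\mathcal W^0\mid\mathcal F_T)+e^{-\tau^2/2}.$$
Now integrate over $\mathcal G$. □

## 3. Bounds for fixed designs

For fixed $T$, the quantities $E_0v_T^2$ and $\gamma_T$ are the counterparts of the missing entropy distance and of $\sup_h|b_n(h)|$ in Stein (1990). We need bounds on them for real $p$ and without derivative observations. As in Stein (1999), these follow from showing that prediction errors have little weight at low frequencies.

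The letter $m$ will always denote a power of two with $m\ge2$. For $p=1$, let $G_m=\{j/m:0\le j\le m\}$. For $p\ne1$, let $G_m$ consist of the points $\frac12(2j/m)^{8p}$, $0\le j\le m/2$, and their reflections in $\frac12$. These sets are nested and have $m+1$ points. Write $L_m$ for $L_{G_m}$.

**PROPOSITION 1.** *For $u\in H_{G_m}$ and $0\le s\le p$,*
$$\|u\|_{p-s}\le Cm^{-s}\|u\|.\tag{3.1}$$
*Consequently $\gamma_T\le Cm^{-2\min(p,1)}$ whenever $T\supset G_m$. Moreover, if $0\le s\le p$ and $s<\frac32$, then*
$$E_0(L-L_m)^2\le C_sm^{-2s}.\tag{3.2}$$

**PROPOSITION 2.** *Suppose $p>1$ and $\eta>0$. For all large $n$ there is a set $U_n$ of at most $(1+\eta)n$ sites, containing $\{j/n:0\le j\le n\}$, such that $\gamma_{U_n}\le(1+\eta)\kappa/(\pi n)^2$.*

For noninteger $p$ the inner product is not local, and the next lemma controls the resulting boundary effect. Put $d(t)=\min(t,1-t)$.

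**LEMMA 5.** *The projection $\Pi$ is bounded on $\mathcal H^{p+1/4}$. Suppose $v\in\mathcal H^p$ has compact support in $(0,1)$, $\delta\in\{0,\frac14\}$, and $w\in\mathcal H^{p+\delta}$ vanishes on $[0,1]$. Then*
$$|\langle v,w\rangle|\le C\|w\|_{p+\delta}\int_0^1|v(t)|\,d(t)^{\delta-p-1/2}\,dt.\tag{3.3}$$
*In particular, if $v$ is supported in $[\theta,1-\theta]$, then*
$$\|\Pi^\perp v\|\le C_\theta\|v\|_0.\tag{3.4}$$

PROOF. Write $w=w_-+w_+$, with supports in $(-\infty,0]$ and $[1,\infty)$. Each part is $w$ times a fixed smooth cutoff, so $\|w_\pm\|_{p+\delta}\le C\|w\|_{p+\delta}$.

The operator $(a+\partial)^s$ maps $\mathcal H^{r+s}$ isometrically onto $\mathcal H^r$. It is convolution with a distribution supported on $[0,\infty)$, equal to $t^{-s-1}e^{-at}/\Gamma(-s)$ for $t>0$. Thus $w_+=(a+\partial)^{-p-\delta}g$, where $g$ is supported in $[1,\infty)$ and $\|g\|_0=\|w_+\|_{p+\delta}$. The Cauchy–Schwarz inequality gives
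$$|w(1+x)|\le Cx^{p+\delta-1/2}\|w\|_{p+\delta},\qquad x>0,$$
and the same bound holds for $w(-x)$. Away from the origin, the Fourier transform of $\langle\lambda\rangle^{2p}$ is a function bounded by $C|t|^{-2p-1}$. Since
$$\int_0^\infty x^{p+\delta-1/2}(x+d)^{-2p-1}\,dx\le Cd^{\delta-p-1/2},$$
(3.3) follows. Taking $\delta=0$ and $w=\Pi^\perp v$ gives (3.4).

Finally, let $v\in\mathcal H^{p+1/4}$ be arbitrary and put $w=\Pi^\perp v$. The function $v-w$ is orthogonal to all functions supported in $[1,\infty)$, so $(a+\partial)^p(v-w)$ vanishes there. Hence
$$(a+\partial)^pw_+=1_{[1,\infty)}\{(a+\partial)^pv-(a+\partial)^pw_-\}.$$
On $[1,\infty)$, the last term agrees with the convolution of $w_-$ with a fixed Schwartz function. Multiplication by the indicator of a half-line is bounded on $\mathcal H^s$ for $0\le s<\frac12$ [Strichartz (1967)]. Therefore $\|w_+\|_{p+1/4}\le C\|v\|_{p+1/4}$, and the same holds for $w_-$ by symmetry. □

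PROOF OF PROPOSITION 1. By log-convexity it suffices to prove (3.1) for $s=p$. We may assume that $\|u\|=1$ and that $m$ is large. If $p=1$, then $u$ vanishes outside $[0,1]$, and Wirtinger's inequality on each gap gives the result. Suppose $p\ne1$.

On a fixed interval, the Sobolev norm of order $p$ of a function with $\lceil p\rceil$ uniformly separated zeros is at most a constant times its Sobolev–Slobodeckij seminorm of order $p$. This follows from the Poincaré inequality modulo polynomials, the Sobolev embedding and Lagrange interpolation. Scaling and summing gives the usual bound for functions with scattered zeros [compare Narcowich, Ward and Wendland (2005)]: if $|I|\ge Ch$ and every subinterval of $I$ of length $h$ contains a zero of $u$, then
$$\|u\|_{L^2(I)}\le Ch^p.\tag{3.5}$$
In particular, $\|u\|_{L^2[0,1]}\le Cm^{-p}$.

Let $\zeta=\frac12(2k/m)^{8p}$, where $k$ is a large integer depending only on $p$. For $\zeta\le x\le\frac12$, the gaps of $G_m$ meeting $[x,2x]$ have length at most $Cm^{-1}x^{1-1/(8p)}$. For large $k$ this is a small fraction of $x$, so (3.5) gives $\|u\|_{L^2[x,2x]}\le Cm^{-p}x^{p-1/8}$. Summing over $x=\zeta,2\zeta,4\zeta,\dots$ and using symmetry, we obtain
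$$\int_\zeta^{1-\zeta}|u(t)|\,d(t)^{-p-1/4}\,dt\le Cm^{-p}\sum_xx^{1/8}\le Cm^{-p}.\tag{3.6}$$

Choose a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and set
$$u_1(t)=\{\chi(t/\zeta)+\chi((1-t)/\zeta)\}u(t),\qquad u_0=(u-u_1)1_{[0,1]}.$$
The function $u(\zeta\,\cdot)$ has $k+1$ zeros at fixed points of $[0,1]$, so its Sobolev norm of order $p$ on $[-3,3]$ is at most $C\zeta^{p-1/2}$. Scaling back, and arguing likewise at 1, we find $\|u_1\|_{p-1/4}\le C\zeta^{1/4}\le Cm^{-p}$.

Let $v=K_0*u$, so that $\|v\|_{p+1/4}\le C\|v\|_{2p}=C\|u\|_0$. Since $u=\Pi(u_0+u_1)$,
$$\|u\|_0^2=\langle u,v\rangle=\int u_0u-\langle u_0,\Pi^\perp v\rangle+\langle u_1,\Pi v\rangle .$$
By Lemma 5, (3.6) and the bounds on $\|u\|_{L^2[0,1]}$ and $\|u_1\|_{p-1/4}$, each term on the right is at most $Cm^{-p}\|u\|_0$ in absolute value. This proves (3.1), and (2.2) gives the bound on $\gamma_T$.

For (3.2), take $T=G_m$. The vector $\hat X$ has covariance $B-\Gamma_T$, so by (2.4)
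$$E_0v_T^2\le\operatorname{tr}(\Gamma_TB)=\sum_k\|Q_TB\phi_k\|^2\le C\sum_k\|Q_TA\phi_k\|^2 .$$
By (2.1), $|\langle A\phi_k,u\rangle|\le\kappa\|\phi_k\|_{p+s-2}\|u\|_{p-s}$. Hence $\|Q_TA\phi_k\|\le Cm^{-s}\|\phi_k\|_{p+s-2}$, and Lemma 1 applies with $r=2-s$. □

PROOF OF PROPOSITION 2. Fix a large number $R$, and take powers of two $m'\in(\eta n/4,\eta n/2]$ and $m''\in[Rn,2Rn)$. Let
$$U_n=\{j/n:0\le j\le n\}\cup G_{m'}\cup\{t\in G_{m''}:d(t)\le2\theta\}.$$
The last set has at most $2+m''(4\theta)^{1/(8p)}$ points. We can thus fix $\theta>0$ so that $|U_n|\le(1+\eta)n$ for large $n$.

Let $u\in H_{U_n}$ with $\|u\|=1$. Since $u$ vanishes on $G_{m'}$, (3.1) shows that $\|u\|_{p-1}=O(1/n)$, and that $\|u\|_0$ and $\|u\|_{p-2}$ are $o(1/n)$. Take a smooth $\psi$ with $1_{[2\theta,1-2\theta]}\le\psi\le1_{[\theta,1-\theta]}$. The commutator of $\psi$ with the multiplier $\langle\lambda\rangle^p$ has order $p-1$, so $\|\psi u\|$ and $\|(1-\psi)u\|$ are both at most $1+o(1)$. Write
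$$u=\psi u+\Pi\{(1-\psi)u\}-\Pi^\perp(\psi u).$$

The first term vanishes at every integer multiple of $1/n$. By log-convexity and Wirtinger's inequality,
$$\frac{\|\psi u\|_{p-1}}{\|\psi u\|_p}\le\frac{\|\psi u\|_0}{\|\psi u\|_1}\le\frac1{\pi n}.$$
The second term belongs to $H_{G_{m''}}$, so its norm in $\mathcal H^{p-1}$ is at most $C/(Rn)$. The third has norm $o(1/n)$ by (3.4). Thus $n\|u\|_{p-1}\le\pi^{-1}+C/R+o(1)$, uniformly in $u$. For $R$ large, the result follows from (2.2). □

Together with Lemma 1, this is an asymptotic form of a phenomenon familiar from the theory of $n$-widths, where interpolation can be as good as any linear method [Melkman and Micchelli (1978)].

## 4. Expected sample sizes

The results for $p\ne1$ are stated in Section 4.1, explained in Section 4.2 and proved in Section 4.3.

### 4.1. Main results

Call a family of tests indexed by $\varepsilon$ *nearly equally spaced* if its sites at stopping consist of a grid $\{j/n:0\le j\le n\}$, with $n\ge1$ random, and $N'$ other sites, where $E_iN'=o(E_iN)$ for $i=0,1$.

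**THEOREM 1.** *If $p>1$, then for $i=0,1$, as $\varepsilon\to0$,*
$$n_i(\varepsilon)\sim\frac{\kappa^{1/2}}{\pi}\,E_i\big[L^{-1/2};L>0\big]\,\Lambda^{1/2}.\tag{4.1}$$
*One nearly equally spaced family attains (4.1) for both values of $i$. The formula is unchanged if each observation may be any continuous linear functional on $C^k[0,1]$, where $k<p-\frac12$.*

The constant in (4.1) is positive and finite by Lemma 2.

**THEOREM 2.** *If $\frac12<p<1$, then $n_i(\varepsilon)\asymp\varepsilon^{-(1-p)/(2p)}$ as $\varepsilon\to0$. One family of tests attains this order for both values of $i$.*

The gain comes from the freedom to stop, since adaptive choice of the sites alone gives much less.

**PROPOSITION 3.** *For every $p>\frac12$, a sequential test with $N\le n$ has excess error at least $n^{-4-o(1)}$ as $n\to\infty$. For $p\le1$, the smallest excess error of such a test is of exact order $n^{-2p}$.*

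### 4.2. General approach

The following heuristic is not used in the proofs. Stein's rate suggests that $n$ well-placed sites leave $v_T$ of order $n^{-s}$, where $s=\min(p,\frac32)$. To make $v_T\Lambda^{1/2}$ smaller than $|L|$ then takes about $(\Lambda^{1/2}/|L|)^{1/s}$ sites. Since $L$ has a positive density at 0, this number has a finite mean precisely when $p>1$.

In that case the mean is $o(\Lambda^{1/2})$, and the term $\gamma_Tx$ in (2.7) decides the cost. That term is present only when the data favor $P_1$, because unseen oscillations between the sites tend to lower $L$. For $p\le1$ the cost comes instead from the rare paths with $L$ near 0, and the test must balance the expense of resolving them against the small loss from misclassifying them.

### 4.3. Proofs

PROOF OF THEOREM 1. *Lower bound.* Let $T$ be the set of sites of any test with excess error at most $\varepsilon$. The space $H_T$ has codimension at most $N$. So we can measurably choose $u\in H_T$, of any prescribed norm, in the span of $\phi_1,\dots,\phi_{N+1}$. Since $L^u+L^{-u}=2L-\langle Bu,u\rangle$,
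$$\min(L^u,L^{-u})\le L-\tfrac12\beta_{N+1}\|u\|^2.\tag{4.2}$$
Fix $\theta,\delta\in(0,1)$ and take $\|u\|^2=r^2=2\theta\Lambda$. Lemma 4, with $\tau=\Lambda^{1/4}$ and $\mathcal G$ the whole space, gives
$$P_0(L\ge\delta,\ \theta\Lambda\beta_{N+1}\ge L+\delta)\to0,$$
uniformly over tests. By Lemma 1, outside an event of vanishing probability,
$$N\ge\frac1\pi\Big(\frac{\theta\kappa\Lambda}{L+\delta}\Big)^{1/2}-C\qquad\text{on }\{L\ge\delta\}.$$
Take expectations, let $\varepsilon\to0$, and then let $\theta\uparrow1$ and $\delta\downarrow0$. This gives the lower bound in (4.1). For observations of linear functionals the same proof applies, with $H_T$ their common null space in $H$.

*Upper bound.* Fix $0<\eta<1$ and $1<s'<s<\min(p,\frac32)$, with $s$ and $s'$ depending only on $p$. Let $x=\Lambda+\bar L$, and take a power of two $m_0\asymp\Lambda^{1/(2s')}$. The test has three steps.

1. Observe $z$ on $G_{m_0}$.
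2. If $L_{m_0}>\eta$, also observe $z$ on $U_n$, where $n=\lceil(1+\eta)\pi^{-1}(\kappa\Lambda/L_{m_0})^{1/2}\rceil$. Call the set observed so far $T$.
3. For $m=m_0,2m_0,\dots$, observe $z$ on $T(m)=T\cup G_m$. Stop as soon as $T(m)$ is decisive at level $x$, and set $D=1\{L_{T(m)}>0\}$.

Since $L_{m_0}\le\bar L$, we have $n\ge c\Lambda^{1/2}$, so Proposition 2 applies. We show below that the test terminates. Lemma 3, applied to its final design, then bounds the excess error by $e^{\bar L}e^{-x}=\varepsilon$.

Regard $T(m)$ as defined whether or not it is reached. By (3.2), (2.6) and the conditional Jensen inequality,
$$E_0|L-L_{T(m)}|^k+E_0v_{T(m)}^k\le C_km^{-ks},\qquad k\ge2.\tag{4.3}$$
Thus $L_{m_0}\to L$, $L_T\to L$ and $v_Tx^{1/2}\to0$ in probability. By bounded convergence, the expected cost of steps 1 and 2 under $P_i$ is at most $(1+\eta)^2+o(1)$ times the right side of (4.1).

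When $L_{m_0}>\eta$, Proposition 2 gives $\gamma_Tx\le(1+o(1))L_{m_0}/(1+\eta)$. Hence $T$ is decisive on $\{L>\eta\}\cup\{L<0\}$, apart from an event of vanishing probability. For small $\varepsilon$, the test therefore continues past $T$ with probability at most $C\eta$.

Next, (4.3) gives $P_0(v_{T(m)}>m^{-s'})\le Cm^{-2}$, and Proposition 1 gives $\gamma_{T(m)}\le Cm^{-2}$. By (2.5), the probability that $T(m)$ is not decisive is at most $C(m^{-s'}\Lambda^{1/2}+m^{-2}\Lambda)$. So the test terminates, and the expected cost of step 3 is at most
$$C\sum_{m\ge m_0}m\min\{\eta,\ m^{-s'}\Lambda^{1/2}+m^{-2}\Lambda\}\le C\big(m_0^{1-s'}+\eta^{1/2}\big)\Lambda^{1/2},$$
the sum being over powers of two.

Letting $\eta$ tend to 0 slowly with $\varepsilon$ proves (4.1). Take $n=1$ when step 2 adds nothing. The expected number of sites off the grid $\{j/n\}$ is then $o(\Lambda^{1/2})$, so the family is nearly equally spaced. □

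For $p\le1$ we need estimates that remain useful when $L$ is near 0.

**LEMMA 6.** *Suppose $p\le1$. Put $\sigma=m^{-p}$, and let $y\ge1$ and $\eta,q>0$.*

(i) *$P_0(|L_m|\le y\sigma)\le Cy\sigma$.*

(ii) *Let $L'$ be either $L$ or $L_T$ for an adaptive design $T\supset G_m$, and let $\mathcal E=\{|L_m|\ge y\sigma,\ |L'-L_m|\ge\eta|L_m|\}$. Then*
$$E_0[\,|L'-L_m|;\mathcal E]\le C_{\eta,q}\,\sigma^2y^{-q},\qquad P_0(\mathcal E)\le C_{\eta,q}\,\sigma y^{-q}.$$

(iii) *The decision $1\{L_m>0\}$ has excess error at most $C\sigma^2$.*

PROOF. By (2.4) and Proposition 1, $v_{G_m}^2\le C\sigma^2(1+|L_m|)$. Part (i) is trivial if $y\sigma\ge1$, and otherwise follows from (2.5).

Put $Y=|L_m|/\sigma$. By (2.6) and Jensen's inequality,
$$E_0(|L'-L_m|^k\mid\mathcal F_{G_m})\le C_k\sigma^k(1+Y)^{k/2}.$$
The expectation in (ii) is therefore at most $C_{\eta,k}\,\sigma E_0[Y^{1-k/2};Y\ge y]$. Applying (i) to dyadic ranges of $Y$, with $k=2q+4$, gives the first bound. The second follows because $|L'-L_m|\ge\eta\sigma$ on $\mathcal E$.

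For (iii), a wrong sign implies $|L-L_m|=|L|+|L_m|$. The contribution of $\{Y\ge1\}$ to (1.1) is at most $C\sigma^2$ by (ii). That of $\{Y<1\}$ is at most $CE_0[v_{G_m};Y<1]\le C\sigma^2$. □

PROOF OF THEOREM 2. *Upper bound.* Observe $G_2,G_4,\dots,G_{m_*}$ in turn. Stop at the first $m$ for which $|L_m|\ge y_mm^{-p}$, where $y_m=(m_*/m)^{(1-p)/2}$, or else at $m_*$. Decide by the sign of $L_m$. By Lemma 6 with $q>4p/(1-p)$, the excess error is at most
$$Cm_*^{-2p}+C\sum_{m<m_*}m^{-2p}y_m^{-q}\le Cm_*^{-2p},$$
while
$$E_iN\le3+C\sum_{m<m_*}m^{1-p}y_m\le Cm_*^{1-p}.$$
Now take $m_*$ of the order of a large multiple of $\varepsilon^{-1/(2p)}$.

*Lower bound.* We show for every $p\le1$ that, if $m$ is large and a test has excess error at most $\varepsilon\le c\sigma^2$, where $\sigma=m^{-p}$, then
$$P_0(N>m,\ |L|\le\sigma)\ge c\sigma.\tag{4.4}$$
This gives $E_iN\ge cm^{1-p}$, and the largest admissible $m$ yields the theorem.

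Fix a smooth nonzero $\psi$ supported in $[\frac14,\frac34]$, and let $h=B^{1/2}\Pi\psi\neq0$. By Lemma 2 there is $c_1>0$ such that, for large $m$, the event
$$\mathcal V=\{|L|\le\sigma,\ |\langle X,h\rangle|\ge c_1\}$$
has $P_0$-probability at least $c_1\sigma$. On this event $\|X\|\le C$.

Let $T$ consist of $G_m$ and the sites of the test. On $\{N\le m\}$, define
$$w(t)=\psi(t)\min\{1,\ m\operatorname{dist}(t,T)/\eta\}.$$
Then $\|w-\psi\|_0\le C\eta^{1/2}$ and $\|w\|_1\le C_\eta m$, so $\|w\|\le C_\eta m^p$ by log-convexity. By (2.2) and (3.4), every $v\in\mathcal H^p$ supported in $[\frac14,\frac34]$ satisfies $\|B^{1/2}\Pi v\|\le C\|v\|_0$. We can therefore fix $\eta$ so small that $|\langle X,B^{1/2}\Pi w\rangle|\ge c_1/2$ on $\mathcal V\cap\{N\le m\}$.

Put $u=(6\sigma/c_1)\Pi w$ on $\{N\le m\}$, and $u=0$ elsewhere. Then $u\in H_T$ and $\|u\|$ is bounded by a constant $r$. Also
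$$L^{\pm u}=L\mp\langle X,B^{1/2}u\rangle+O(\sigma^2).$$
On $\mathcal V\cap\{N\le m\}$ the middle term is at least $3\sigma$ in absolute value. For large $m$, this event is thus contained in the event $\mathcal S$ of Lemma 4 with $\delta=\sigma$.

Let $\mathcal G=\{|L_m|\le R\sigma\}$, where $R\ge2$. Lemma 6 gives $P_0(\mathcal G)\le CR\sigma$ and $P_0(\mathcal V\setminus\mathcal G)\le C\sigma/R$. By Lemma 4,
$$P_0(\mathcal V,\ N\le m)\le C\sigma/R+CRe^{-\tau^2/2}\sigma+6e^{r^2/2+r\tau}\varepsilon/\sigma .$$
Choose $R$ large, then $\tau$ large, and then require $\varepsilon/\sigma^2$ to be small. The right side is then at most $c_1\sigma/2$, which proves (4.4). □

PROOF OF PROPOSITION 3. For $p\le1$, combine (4.4) with Lemma 6(iii). For general $p$, use (4.2) with $\|u\|=1$, and take $\delta\asymp n^{-2}$ with $6\delta\le\beta_{n+1}$. Then $\{\delta\le L\le2\delta\}\subset\mathcal S$, so $P_0(\mathcal S)\ge c\delta$ by Lemma 2. Lemma 4 with $\tau=3(\log n)^{1/2}$ gives $\varepsilon\ge c\delta^2e^{-\tau}$ for large $n$. □

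## 5. The Ornstein–Uhlenbeck process

Now let $p=1$, so that $K_0(t)=e^{-a|t|}/(2a)$ and $\kappa=b^2-a^2$. Write $|z|_r=(\int_0^1|z|^r)^{1/r}$. Recall from Lemma 2 that
$$\nu(F)=\lim_{\delta\downarrow0}\frac1{2\delta}E_0[F;|L|\le\delta].$$

**THEOREM 3.** *If $p=1$, then for $i=0,1$, as $\varepsilon\to0$,*
$$n_i(\varepsilon)\sim\Big(\frac2{27}\Big)^{1/2}(b^2-a^2)\,\nu\big(|z|_{2/3}\big)\,\Lambda^{3/2}.\tag{5.1}$$
*One family of tests attains (5.1) for both values of $i$. Every nearly equally spaced family with excess error at most $\varepsilon$ satisfies*
$$\liminf_{\varepsilon\to0}\frac{E_iN}{n_i(\varepsilon)}\ge\frac{\nu(|z|_2)}{\nu(|z|_{2/3})}>1.\tag{5.2}$$

The optimal test below places its sites with density approximately proportional to $|z(t)|^{2/3}$. This exponent goes back to Sacks and Ylvisaker (1966). Müller-Gronbach (2004) used path-dependent densities of the same kind to approximate stochastic differential equations in mean square.

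For $u\in H$ we have $\|u\|^2=\int_0^1(u'^2+a^2u^2)+a\{u(0)^2+u(1)^2\}$. Subtracting this from the corresponding expression with $b$ gives $\langle Bu,u\rangle$, and so
$$L=\bar L-\frac\kappa2\int_0^1z^2-\frac{b-a}2\{z(0)^2+z(1)^2\}.$$
Suppose $T\supset G_m$, and let $I$ range over the gaps of $T$. For $u\in H_T$,
$$L^{\pm u}=L\mp\kappa\int zu-\frac\kappa2\int u^2.\tag{5.3}$$

The nonzero eigenvalues of $\Gamma_T$ are $\kappa/(a^2+\pi^2k^2/|I|^2)$, for all gaps $I$ and all $k\ge1$. Furthermore, $\langle\Gamma_T\hat X,\hat X\rangle^{1/2}$ is the supremum of $\kappa\int\hat zu$ over the unit ball of $H_T$, where $\hat z=E_0(z\mid\mathcal F_T)$. On each gap, $|\hat z|$ is largest at an endpoint, and $(\int_I|u|)^2\le\frac1{12}|I|^3\int_Iu'^2$. Hence
$$\gamma_T\le Cm^{-2},\qquad v_T^2\le\frac{\kappa^2}{12}\sum_I|I|^3\max_{t\in\partial I}z(t)^2+Cm^{-3}.\tag{5.4}$$

We use two tail bounds. By (3.2), (2.6) and Jensen's inequality, for adaptive $T\supset G_m$,
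$$P_0\big(|L-L_m|+|L-L_T|>\Lambda^2/m\big)\le Ce^{-c\Lambda^2}.\tag{5.5}$$
The usual Gaussian maximal inequality on intervals of length $1/m$ gives
$$P_0\Big(\sup_{|s-t|\le1/m}|z(s)-z(t)|>y\Big)\le Cme^{-cmy^2}.\tag{5.6}$$
Finally, put $J=\kappa|z|_{2/3}/\sqrt{12}$. Let $\bar z_m$ be the step function that agrees with $z$ at the left end of each cell of $G_m$.

PROOF OF THEOREM 3. *Upper bound.* Fix $0<\eta<1$, and take powers of two $m_0\asymp\Lambda^{5/4}$ and $m_*\asymp(\Lambda/\varepsilon)^{1/2}$. For $m_0\le m<m_*$, set
$$x_m=\log\frac{\Lambda^6}{\varepsilon m^2},\qquad\mathcal A_m=\{|L_m|\ge\Lambda^{1/4}/m\}.$$
On $\mathcal A_m$, put $w=(|\bar z_m|+\eta)^{2/3}$, $W=\int_0^1w$ and
$$k_m=(1+\eta)\,\kappa\,(W^3/12)^{1/2}\,(2x_m)^{1/2}/|L_m| .$$
Form $T_m$ by dividing each cell of $G_m$ into $\lceil k_mw/(mW)\rceil$ equal parts. This adds at most $k_m$ sites and leaves gaps of length at most $W/(k_mw)$. Off $\mathcal A_m$, let $T_m=G_m$.

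At stage $m=m_0,2m_0,\dots,m_*/2$, the test observes $T_m$. If $\mathcal A_m$ occurs and $T_m$ is decisive at level $x_m$, it stops and decides by the sign of $L_{T_m}$. If no stage stops it, it observes $G_{m_*}$ and decides by the sign of $L_{m_*}$. Each $T_m$ depends only on the values on $G_m$, so it is an adaptive design whether or not its stage is reached. There are $O(\Lambda)$ stages.

Let $\Omega$ be the event on which the following three conditions hold:

- $\sup|z|\le\Lambda$;
- $|z(s)-z(t)|\le\eta$ whenever $|s-t|\le1/m_0$;
- $|L-L_m|+|L-L_{T_m}|\le\Lambda^2/m$ at every stage.

By (5.5), (5.6) and the Gaussian tail of $\sup|z|$, we have $P_0(\Omega^c)=O(\varepsilon^k)$ for every $k$. Since always $N\le Cm_*\Lambda(1+\sup|z|)$, the event $\Omega^c$ contributes $o(\varepsilon)$ to both the excess error and the expected sample size.

On $\Omega$, a wrong decision at stage $m$ implies $|L|\le\Lambda^2/m$ and $|L_m|\le2\Lambda^2/m$. By Lemmas 3 and 6(i), such decisions contribute at most
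$$C(\Lambda^2/m)^2e^{-x_m}=C\varepsilon\Lambda^{-2}$$
to (1.1). The final decision contributes at most $Cm_*^{-2}$, by Lemma 6(iii). The excess error is therefore $o(\varepsilon)$.

To estimate the cost, define
$$\mathcal E_m=\mathcal A_m\cap\big\{\max(|L-L_m|,\ |L_{T_m}-L_m|)\ge\eta|L_m|/3\big\}.$$
Lemma 6(ii) with $q=16$ gives $P_0(\mathcal E_m)=O(\Lambda^{-4}/m)$. On $\Omega\cap\mathcal A_m$ we have $z^2\le w^3$, so the sum in (5.4) is at most $W^3/k_m^2$. As $m\ge m_0$ and $x_m\le2\Lambda$, it follows that
$$v_{T_m}(2x_m)^{1/2}+\gamma_{T_m}x_m\le\frac{|L_m|}{1+\eta}+C\Big(\frac{\Lambda^{1/2}}{m^{3/2}}+\frac\Lambda{m^2}\Big)\le\Big(1-\frac\eta2+o(1)\Big)|L_m| .$$
So for small $\varepsilon$, the design $T_m$ is decisive on $(\Omega\cap\mathcal A_m)\setminus\mathcal E_m$.

On $\Omega$, the grids $G_m$ consequently have expected cost at most
$$m_0+1+\sum_mm\,P_0(\mathcal A_m^c\cup\mathcal E_m)=O(\Lambda^{5/4}).$$
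On $\Omega$ we also have $k_m\le Cm\Lambda^2$, so the refinements made on the events $\mathcal E_m$ have total expected cost $o(1)$.

At most one other refinement is made, since it ends the test. For that refinement, $1/m\le|L|\le(1+\eta)|L_m|$. Its cost is therefore at most
$$(1+\eta)^2\,\frac{J_\eta}{|L|}\Big(2\log\frac{\Lambda^6L^2}{\varepsilon}\Big)^{1/2}1\{|L|\ge1/m_*\},\tag{5.7}$$
where $J_\eta$ is defined as $J$ is, with $|z|+2\eta$ in place of $z$. Values of $L$ outside a fixed neighborhood of 0 contribute $O(\Lambda^{1/2})$ to the expectation of (5.7). Moreover,
$$\int_{1/m_*}^1\Big(2\log\frac{\Lambda^6y^2}\varepsilon\Big)^{1/2}\frac{dy}y\sim\frac{\sqrt2}3\Lambda^{3/2}.$$
By Lemma 2, applied on both sides of 0,
$$E_iN\le\{(1+\eta)^2+o(1)\}\,\frac{2\sqrt2}3\,\nu(J_\eta)\,\Lambda^{3/2}.$$
Letting $\eta$ tend to 0 slowly gives the upper bound in (5.1).

*Lower bound.* Take any test with excess error at most $\varepsilon$. Fix a small $\eta>0$ and a large $R$, and let $\mathcal R=\{|z|_{2/3}\ge1/R,\ \sup|z|\le R\}$. For each $m$ with $\varepsilon^{-\eta}\le m\le\varepsilon^{-1/2+\eta}$, define
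$$r^2=2(1-\eta)\log\frac1{\varepsilon m^2},\qquad\bar N=(1-\eta)\frac{Jr}{|L|},\qquad\mathcal V_m=\mathcal R\cap\Big\{\frac1m<|L|\le\frac2m\Big\}.$$
We claim that, uniformly in $m$ and in the test,
$$P_0(\mathcal V_m,\ N\le\bar N)=o(1/m).\tag{5.8}$$
Since $r\asymp\Lambda^{1/2}$, we have $m=o(\bar N)$ on $\mathcal V_m$. By (5.5) and (5.6), we may discard an event of probability $o(1/m)$ and assume that $\sup|z-\bar z_m|\le m^{-1/4}$ and that $\mathcal G=\{|L_m|\le2\Lambda^2/m\}$ occurs.

Let $T$ consist of $G_m$ and the sites of the test. It has at most $N+m$ gaps, on each of which $\bar z_m$ is constant. By Hölder's inequality,
$$\Sigma:=\sum_I\bar z_m(I)^2|I|^3\ge\frac{|\bar z_m|_{2/3}^2}{(N+m)^2}.\tag{5.9}$$
On each gap $I=(s,s')$, define $u(t)=\alpha\,\bar z_m(I)(t-s)(s'-t)$, with the common factor $\alpha>0$ chosen so that $\|u\|=r$. If $\bar z_m\equiv0$, take $u=0$. This function is $\mathcal F_T$-measurable. Direct integration and Wirtinger's inequality give
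$$\int\bar z_mu=(\Sigma/12)^{1/2}\|u'\|_0,\qquad\|u\|_0\le\frac{r}{\pi m},\qquad\|u'\|_0=(1-o(1))r.$$
In particular, both $\int u^2$ and $\int(z-\bar z_m)u$ are $o(1/m)$. On the event in (5.8), it follows from (5.9) that
$$\kappa\int zu\ge(1+\eta/2)|L|-o(1/m).\tag{5.10}$$
By (5.3), the event $\mathcal S$ of Lemma 4 then occurs with $\delta=\eta/(4m)$. Take $\tau=\Lambda^{1/4}$. Since $P_0(\mathcal G)\le C\Lambda^2/m$ and $\varepsilon m^2\le\varepsilon^{2\eta}$, that lemma gives
$$m\,P_0(\mathcal S\cap\mathcal G)\le C_\eta\,(\varepsilon m^2)^\eta e^{2\Lambda^{3/4}}+C\Lambda^2e^{-\Lambda^{1/2}/2}\to0 .$$
This proves (5.8).

The $O(\Lambda)$ events $\mathcal V_m$ are disjoint, and $\bar N=O(m\Lambda^{1/2})$ on $\mathcal V_m$. Hence
$$E_iN\ge\sum_mE_i[\bar N;\mathcal V_m]-o(\Lambda^{3/2}).$$
For any continuous $F$ with $0\le F\le J1_{\mathcal R}$, Lemma 2 now yields
$$E_iN\ge2(1-\eta)^{3/2}\,\nu(F)\int_{\varepsilon^{1/2-\eta}}^{\varepsilon^\eta}\Big(2\log\frac{y^2}\varepsilon\Big)^{1/2}\frac{dy}y-o(\Lambda^{3/2}).$$
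The integral equals $\frac{\sqrt2}3\{(1-2\eta)^{3/2}-(2\eta)^{3/2}\}\Lambda^{3/2}$. Letting $R\to\infty$, $F\uparrow J$ and $\eta\downarrow0$ completes the proof of (5.1).

*Equal spacing.* Suppose the sites consist of a grid $\{j/n\}$ and $N'$ other sites, with $E_iN'=o(E_iN)$. Repeat the lower bound with $|z|_2$ in place of $|z|_{2/3}$ in the definition of $J$, and with $\tilde N=n+R'N'$ in place of $N$ in (5.8). Here $R'$ is a large constant depending on $R$ and $\eta$, so that $E_i\tilde N\le(1+o(1))E_iN$.

Only (5.10) needs a new justification. It suffices to show that, when $\tilde N\le\bar N$,
$$\Sigma\ge(1-\eta/2)\,|z|_2^2/\bar N^2.\tag{5.11}$$
For small $\varepsilon$ we have $N'+m+1\le2\bar N/R'$. If $n\le\bar N/\sqrt{R'}$, then (5.9) gives $\Sigma\ge R'|\bar z_m|_{2/3}^2/(9\bar N^2)$. Otherwise, the cells of the grid $\{j/n\}$ whose interiors meet $T$ have total length at most $2/\sqrt{R'}$. The remaining cells are gaps of $T$, so
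$$\Sigma\ge\big(|\bar z_m|_2^2-2R^2/\sqrt{R'}\big)/n^2,\qquad n\le\bar N .$$
On $\mathcal R$, either bound implies (5.11) when $R'$ is large and $\varepsilon$ is small. This proves the first inequality in (5.2).

Finally, $|z|_2>|z|_{2/3}$ unless the continuous path $z$ is constant. By (2.3), $\nu$-almost every path has nonzero quadratic variation along the dyadic grids, because adding multiples of $\phi_1$ and $\phi_2$ does not change it. So constant paths have $\nu$-measure zero, and the second inequality in (5.2) is strict. □

## REFERENCES

BOGACHEV, V. I. (1998). *Gaussian Measures*. Amer. Math. Soc., Providence.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

BROADIE, M., DU, Y. and MOALLEMI, C. C. (2011). Efficient risk estimation via nested sequential simulation. *Management Sci.* **57** 1172–1194.

CHERNOFF, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* **30** 755–770.

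ELFVERSON, D., HELLMAN, F. and MÅLQVIST, A. (2016). A multilevel Monte Carlo method for computing failure probabilities. *SIAM/ASA J. Uncertain. Quantif.* **4** 312–330.

HAJI-ALI, A.-L., SPENCE, J. and TECKENTRUP, A. (2021). Adaptive multilevel Monte Carlo for probabilities. arXiv:2107.09148.

LACKO, V. (2013). Ultimate efficiency of designs for processes of Ornstein–Uhlenbeck type. arXiv:1306.6222.

LAN, K. K. G., SIMON, R. and HALPERIN, M. (1982). Stochastically curtailed tests in long-term clinical trials. *Sequential Anal.* **1** 207–219.

MELKMAN, A. A. and MICCHELLI, C. A. (1978). Spline spaces are optimal for $L^2$ $n$-width. *Illinois J. Math.* **22** 541–564.

MÜLLER-GRONBACH, T. (2004). Optimal pointwise approximation of SDEs based on Brownian motion at discrete points. *Ann. Appl. Probab.* **14** 1605–1642.

NARCOWICH, F. J., WARD, J. D. and WENDLAND, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* **74** 743–763.

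SACKS, J. and YLVISAKER, D. (1966). Designs for regression problems with correlated errors. *Ann. Math. Statist.* **37** 66–89.

STEIN, M. L. (1990). Bounds on the efficiency of linear predictions using an incorrect covariance function. *Ann. Statist.* **18** 1116–1138.

STEIN, M. L. (1999). Predicting random fields with increasing dense observations. *Ann. Appl. Probab.* **9** 242–273.

STRICHARTZ, R. S. (1967). Multipliers on fractional Sobolev spaces. *J. Math. Mech.* **16** 1031–1060.

WALD, A. and WOLFOWITZ, J. (1948). Optimum character of the sequential probability ratio test. *Ann. Math. Statist.* **19** 326–339.

YOUSEFI, E., PRONZATO, L., HAINY, M., MÜLLER, W. G. and WYNN, H. P. (2022). Active discrimination learning for Gaussian process models. arXiv:2211.11624.
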